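\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimum Condorcet Winner Probabilities\\ in the Plane and in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least probability of a Condorcet winner for $m$ candidates and $n$ independent, identically distributed voters is attained by a cyclic culture, whose spatial representation needs $m-1$ dimensions. We ask how far this bound can be raised when preferences are Euclidean in a fixed dimension and $m$ tends to infinity. For every fixed $n$, we construct cultures in the plane that come within a factor $1+O(m^{-1/3})$ of the unrestricted minimum. For every fixed $n\ge5$, we prove that a relative excess of order $m^{-1/3}$ is unavoidable in the plane. In every fixed dimension $d\ge3$, for $n=3$ or fixed $n\ge5$, we show that the least relative excess is of order $m^{-1/2}$, up to a factor $\sqrt{\log m}$.
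\end{abstract}

\section{Introduction}

A Condorcet winner is a candidate whom a strict majority of the voters prefer to each rival. How often such a candidate exists depends on the culture, that is, on the distribution from which the voters independently draw their rankings. In a Euclidean culture the candidates are points of $\R^d$, and each voter draws an ideal point and ranks the candidates by their distance from it.

On a line, an odd number of voters always have a Condorcet winner \cite{black}. In the plane this fails. For example, let $C_1,C_2,C_3$ be the vertices of a triangle. All six rankings occur near its circumcenter, and three voters with the rankings $C_1C_2C_3$, $C_2C_3C_1$, $C_3C_1C_2$ have no winner. This example does not extend to more candidates in the plane, because the $m$ cyclic shifts of a ranking of $m$ candidates can occur together only if $d\ge m-1$ \cite{bl,greenberg}.

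Krishnamoorthy and Raghavachari \cite{kr} found that the uniform distribution on these $m$ shifts minimizes the probability of a Condorcet winner over all cultures. Sauermann \cite{sau} later gave a detailed proof for odd $n$. For fixed $n$ the minimum has order $m^{-\lfloor n/2\rfloor}$. By comparison, she showed that equally likely rankings give the order $m^{-(n-1)/(n+1)}$ for odd $n$. Rates for a fixed culture and $n\to\infty$ are obtained in \cite{cdnpr}.

Research on spatial voting has shown that a majority winner among all points of the space requires special symmetry \cite{plott}, and that every tournament is the majority relation of some planar electorate \cite{est}. On the other hand, low dimension does improve the guarantees for supermajority rules \cite{greenberg} and the known bounds for Condorcet winning sets \cite{lvs}. We know of no earlier determination, even of the order of magnitude, of the minimum probability of a Condorcet winner in a fixed dimension $d\ge2$.

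The present paper asks how much the bound of \cite{kr} improves in a fixed dimension. For fixed $n$, we show that already in the plane neither its exponent nor its leading constant can be improved. The improvement appears in the second order term, and for $n\ge5$ this term separates the plane from all higher dimensions. Section 2 states the results and proves estimates valid in every dimension. Section 3 constructs the cultures. Sections 4 and 5 treat $d=2$ and $d\ge3$.

\section{Condorcet Winner: Spatial Formulation and Results for General Dimension}

Let
\begin{center}
\begin{tabular}{ccl}
$m$&=&number of candidates,\\
$n$&=&number of voters,\\
$h$&=&$\lfloor n/2\rfloor+1$, the size of a strict majority,\\
$F(p)$&=&probability that a Binomial$(n,p)$ variable is at least $h$.
\end{tabular}
\end{center}
A \emph{Euclidean culture} in $\R^d$ consists of $m$ distinct points, the candidates, and a probability measure $\mu$ that gives mass zero to the perpendicular bisector of any two of them. The voters are $n$ independent points with law $\mu$. A point \emph{prefers} $x$ to $y$ if it is strictly closer to $x$. A Condorcet winner is preferred to each other candidate by at least $h$ voters; this is the strong winner of \cite{kr}.

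Let $P_d(m,n)$ be the infimum of the probability of a Condorcet winner over the Euclidean cultures in $\R^d$. It is nonincreasing in $d$. The minimum over all cultures \cite{kr,sau} is
\[
P^*(m,n)=mF(1/m),
\]
so $P_d(m,n)\ge P^*(m,n)$. For fixed $n$ we have $P^*(m,n)\sim\binom nh m^{1-h}$.

\begin{theorem}\label{th1}
There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$ and all $n$,
\[
P_2(m,n)\le P^*(m,n)\,\exp\!\big(C\min\{n^2m^{-1/3},\;nm^{-1/4}\}\big).
\]
\end{theorem}

\begin{theorem}\label{th2}
For each $n\ge5$ there are $c,C>0$ such that, for all large $m$,
\[
c\,m^{-1/3}\le\frac{P_2(m,n)}{P^*(m,n)}-1\le C\,m^{-1/3}.
\]
\end{theorem}

\begin{theorem}\label{th3}
Let $d\ge3$, and let $n=3$ or $n\ge5$. There are $c,C>0$, depending on $d$ and $n$, such that, for all large $m$,
\[
\frac{c}{\sqrt m}\le\frac{P_d(m,n)}{P^*(m,n)}-1\le C\sqrt{\frac{\log m}{m}}.
\]
\end{theorem}

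Table \ref{tab} places these results between the two known cases. Its last row holds because every ranking occurs when the candidates form a regular simplex.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Dimension&$P_d(m,n)$&Source\\ \hline\hline
$d=1$&$1$&\cite{black}\\ \hline
$d=2$&$(1+\Theta(m^{-1/3}))\,P^*(m,n)$&Theorem \ref{th2}\\ \hline
fixed $d\ge3$&$(1+m^{-1/2+o(1)})\,P^*(m,n)$&Theorem \ref{th3}\\ \hline
$d\ge m-1$&$P^*(m,n)$&\cite{kr,sau}\\ \hline
\end{tabular}
\caption{Minimum probabilities for fixed odd $n\ge5$ and $m\to\infty$}
\label{tab}
\end{table}

We now prepare for the lower bounds. Fix $d\ge2$ and $n\ge3$ with $n\ne4$, and let $m$ be large. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $d$ and $n$. Given a Euclidean culture with Condorcet winner probability $P$, put
\[
\eps=\max\big\{1/m,\ m^{h-1}(P-P^*(m,n))\big\}.
\]
It suffices to prove $\eps\gtrsim m^{-1/3}$ for Theorem \ref{th2} and $\eps\gtrsim m^{-1/2}$ for Theorem \ref{th3}, since either bound forces the second term to be the maximum. We may therefore assume that $\eps$ is less than a small constant depending on $d$ and $n$. We may also assume that $\mu$ has a density. Indeed, the points with a given strict ranking form an open set, and the probability of that ranking can be spread over a ball inside it.

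The \emph{cell} $V_x$ of a candidate $x$ is the closed convex set of points that prefer no candidate to $x$. A voter in $V_x$ \emph{supports} $x$, and $p_x=\mu(V_x)$. Call $x$ \emph{regular} if $1/(2m)\le p_x\le2/m$. Let $R$ and $I$ be the sets of regular and irregular candidates.

We say that $x$ is \emph{undominated} for two voters if no candidate is preferred to $x$ by both. The points that prefer $y$ to $x$ form a convex set disjoint from $V_x$. Hence $x$ is undominated whenever the segment joining the two voters meets $V_x$. Define the following probabilities for independent voters.
\begin{itemize}
\item[$e_x$:] Of two voters, neither supports $x$, and $x$ is undominated for them.
\item[$t_x$:] Of three voters, none supports $x$, and $x$ is undominated for each two of them.
\item[$q_x$:] Of four voters, exactly one supports $x$, and no candidate is preferred to $x$ by three of them.
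\end{itemize}
Let $\kappa=2h-n$, which is $1$ for odd $n$ and $2$ for even $n$. Our assumption on $n$ gives $h\ge2\kappa$.

\begin{proposition}\label{budget}
Under these assumptions,
\begin{itemize}
\item[(a)] $|I|\lesssim\eps m$ and $\sum_{x\in I}p_x\lesssim\eps$;
\item[(b)] $\sum_{x\in R}e_x\lesssim\eps$;
\item[(c)] $\sum_{x\in R}q_x\lesssim\eps/m$, provided $n\ge5$;
\item[(d)] $\sum_x t_x^{\kappa}e_x^{h-2\kappa}\le\eps m^{1-h}$.
\end{itemize}
\end{proposition}

\begin{proof}
As in \cite{kr}, we start from the fact that a candidate with $h$ supporters wins. Thus $P=\sum_xF(p_x)+\sum_xW_x$, where $W_x$ is the probability that $x$ wins with fewer than $h$ supporters. Since $F(p_x)\le P\lesssim m^{1-h}$, every $p_x$ is at most $1/4$. On $[0,1/4]$,
\[
F''(p)=h\binom nh p^{h-2}(1-p)^{n-h-1}\big(h-1-(n-1)p\big)\gtrsim p^{h-2}.
\]
So $D(p)=F(p)-F(1/m)-F'(1/m)(p-1/m)$ is convex and nonnegative there. As $\sum_xp_x=1$,
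\begin{equation}\label{excess}
\sum_xD(p_x)+\sum_xW_x=P-P^*(m,n)\le\eps m^{1-h}.
\end{equation}
Both $D(1/(2m))$ and $D(2/m)$ are $\gtrsim m^{-h}$. By convexity, $D(p_x)\gtrsim m^{-h}(1+mp_x)$ for $x\in I$. This proves (a).

Against any rival, $x$ receives at least one vote from a pair counted by $e_x$. It receives at least two from a triple counted by $t_x$ or a quadruple counted by $q_x$. Forming an electorate from such groups, supporters and nonsupporters, we obtain
\[
W_x\ge e_x\,p_x^{h-1}(1-p_x)^{n-h-1},\qquad
W_x\ge q_x\,p_x^{h-2}(1-p_x)^{n-h-2},\qquad
W_x\ge t_x^\kappa e_x^{h-2\kappa},
\]
where the second inequality needs $n\ge5$. In each case there are $n$ voters, fewer than $h$ support $x$, and $x$ receives at least $h$ votes against every rival. Now (b), (c) and (d) follow from (\ref{excess}).
\end{proof}

\section{Condorcet Winner: Construction of the Cultures}

Our cultures are uniform on a finite set of points, called \emph{sites}. Call a candidate $x$ \emph{blocked} if there are candidates $y,y'$ such that every site prefers at least one of them to $x$. A blocked candidate never wins, since one of $y,y'$ receives at least $n/2$ votes against it. By Proposition \ref{budget}(a) we can afford only a few blocked candidates. We first build a frame with $G$ sites and $2G-1$ candidates. We then replace each site by a large group, in a way that blocks all candidates of the frame.

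A site $v$ and a candidate $r\ne v$ form an \emph{exposed pair} if some hyperplane through $v$ and $r$ has all the other sites strictly on one side. We will repeatedly replace one site by several points very close to it. These points inherit all its strict preferences among the candidates already placed, and exposed pairs at other sites stay exposed.

\begin{proposition}\label{frame}
For every $G\ge1$ there are sites $v_1,\dots,v_G$ and $2G-1$ candidates in the plane, among them $r_1,\dots,r_G$, such that
\begin{itemize}
\item[(a)] each pair $(v_g,r_g)$ is exposed;
\item[(b)] for each $g$, some candidate is preferred to $r_g$ by all sites other than $v_g$;
\item[(c)] the other $G-1$ candidates are blocked.
\end{itemize}
\end{proposition}

\begin{proof}
For $G=1$ take any two distinct points. To pass from $G$ to $G+1$ we split one pair $(v,r)$. Identify the plane with $\mathbb C$ so that $v=0$, $r=1$, and the other sites have positive imaginary part. Put $\eta_j(p)=\operatorname{Im}(pe^{ij\theta})$. Fix $0<\theta<1/2$ so small that $\eta_j>0$ at the other sites for $0\le j\le4$.

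Let $c_j=e^{-ij\theta}$, so that $c_0=r$, and add the candidates $c_2$ and $c_4$. For $j<l$ in $\{0,2,4\}$, the bisector of $c_j$ and $c_l$ is the line $\eta_{(j+l)/2}=0$, and its positive side prefers $c_j$. For small $\delta>0$, replace $v$ by
\[
A=-\delta e^{-3i\theta/2},\qquad B=2\delta e^{-5i\theta/2}.
\]
Then $\eta_j(A)=-\delta\sin((j-\frac32)\theta)$ and $\eta_j(B)=2\delta\sin((j-\frac52)\theta)$. Hence
\[
\eta_1(A)>0,\qquad \eta_3(B)>0,\qquad \eta_2(B)<\eta_2(A)<0,\qquad \eta_4(A)<\eta_4(B).
\]
The new pairs are $(A,c_4)$ and $(B,c_2)$. All sites other than $B$ prefer $r$ to $c_2$, and all sites other than $A$ prefer $c_2$ to $c_4$. This gives (b). Both $A$ and $B$ prefer $c_4$ to $r$. Together with (b) for the old pair, this shows that $r$ is now blocked.

As $\delta\to0$, the line through $B$ and $c_2$ tends to the line $\eta_2=0$. The function $\eta_2$ is positive at the old sites other than $v$ and at the fixed vector $(A-B)/\delta$. So $(B,c_2)$ is exposed for small $\delta$. The same argument with $\eta_4$ and $(B-A)/\delta$ applies to $(A,c_4)$. All the remaining conditions are inherited.
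\end{proof}

The next step places new candidates near a mirror image of $r$. Voters on the mirror rank $r$ just as they would rank its image, while all other voters put $r$ above every new candidate.

\begin{proposition}\label{mirror}
Let $(v,r)$ be an exposed pair in $\R^d$, $d\ge2$. Let $w_1,\dots,w_L\in\R^{d-1}$, and let $f_1,\dots,f_L$ be affine functions on $\R^{d-1}$. Put $f_0=0$ and $x_0=r$. There are points $v'_1,\dots,v'_L$ arbitrarily close to $v$, and points $x_1,\dots,x_L$, such that
\begin{itemize}
\item[(a)] for $s,t\ge0$, the point $v'_l$ prefers $x_t$ to $x_s$ whenever $f_t(w_l)>f_s(w_l)$;
\item[(b)] every site other than $v$ prefers $r$ to each of $x_1,\dots,x_L$;
\item[(c)] for $s,t\ge1$, every site other than $v$ prefers $x_t$ to $x_s$ whenever $f_t>f_s$ throughout the negative orthant.
\end{itemize}
\end{proposition}

\begin{proof}
Take $v=0$ and $|r|=1$. Let $u$ be a unit vector orthogonal to $r$ with $\langle o,u\rangle>0$ for every other site $o$. Put $u_\theta=u\cos\theta+r\sin\theta$. Fix a small $\theta>0$ such that $\langle o,u_\theta\rangle$ and $\langle o,u_{2\theta}\rangle$ are positive for all these sites. The reflection of $r$ in the hyperplane $\Pi=u_\theta^\perp$ is
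\[
\bar r=r\cos2\theta-u\sin2\theta,
\]
which is orthogonal to $u_{2\theta}$.

Each $o$ lies on the same side of $\Pi$ as $r$. So $o$ prefers $r$ to $\bar r$, and the segment from $\bar r$ to $o$ meets $\Pi$ at a point $o'$ with $\langle o',u_{2\theta}\rangle>0$. Choose $d-1$ independent linear functionals on $\Pi$ close to $-\langle\cdot,u_{2\theta}\rangle$. They define an isomorphism $T:\Pi\to\R^{d-1}$ that sends every $o'$ into the negative orthant. Multiplying $T$ by a large constant makes the points $v'_l=T^{-1}w_l$ as close to $v$ as we wish.

Since $\bar r\notin\Pi$, there are vectors $\gamma_s$ with $\langle p-\bar r,\gamma_s\rangle=f_s(Tp)$ for all $p\in\Pi$. For $s\ge1$ put $x_s=\bar r+\tau\gamma_s$, with $\tau>0$ sufficiently small. Then (b) holds. For every point $p$,
\[
|p-\bar r|^2-|p-x_s|^2=2\tau\langle p-\bar r,\gamma_s\rangle-\tau^2|\gamma_s|^2 .
\]
Taking $p=v'_l$, which is equidistant from $r$ and $\bar r$, gives (a). Taking $p=o$ gives (c), because $o-\bar r$ is a positive multiple of $o'-\bar r$.
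\end{proof}

Each group is organized as a \emph{search tree} on the nodes $1,\dots,L$. In such a tree, a node $s$ and its descendants form an interval $J_s=[a_s,b_s]$. The root has the interval $[1,L]$. The left and right children of $s$ have the intervals $[a_s,s-1]$ and $[s+1,b_s]$, and exist when these are nonempty. The \emph{path} is the tree with $J_s=[s,L]$ for all $s$. Define
\[
\Psi(\zeta)=\sum_{j\ge0}\binom hj\binom{n-h}j\zeta^j .
\]

\begin{proposition}\label{trees}
Take $G$ search trees with $M$ nodes in all and at most $L$ nodes each. There is a Euclidean culture in $\R^3$ with $M+2G-1$ candidates for which, for every $n$, the probability of a Condorcet winner is at most
\begin{equation}\label{treebound}
\binom nh M^{-h}\sum_{s}\Psi\!\left(\frac{|J_s|\,L}{M}\right),
\end{equation}
where the sum is over all $M$ nodes. If all the trees are paths, there is such a culture in the plane.
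\end{proposition}

\begin{proof}
Consider one tree. Let $k_s$ be the depth of $s$, the root having depth $1$, and let $\lambda=4L$. Put
\[
w_l=(\lambda^{-l},\lambda^{l}),\qquad f_s(X,Y)=3k_s-\lambda^{a_s}X-\lambda^{-b_s}Y .
\]
The value $f_s(w_l)=3k_s-\lambda^{a_s-l}-\lambda^{l-b_s}$ is positive for $l\in J_s$ and negative otherwise. For a child $t$ of $s$,
\[
f_t-f_s=\begin{cases}3-(\lambda^{1-s}-\lambda^{-b_s})\,Y&\text{if $t$ is the left child,}\\
3-(\lambda^{s+1}-\lambda^{a_s})\,X&\text{if $t$ is the right child.}\end{cases}
\]
Both differences are positive on the negative orthant. The first is positive at $w_l$ for $l<s$, and the second for $l>s$. For a path, which has no left children, these statements remain true when the coordinate $Y$ and the term containing it are deleted.

Take the frame of Proposition \ref{frame}. Its pairs remain exposed if we regard the plane as lying in $\R^3$. For $g=1,\dots,G$ in turn, apply Proposition \ref{mirror} to $(v_g,r_g)$ with the data of the $g$th tree, and replace $v_g$ by the new points. If all the trees are paths, this can be done in the plane. Every node $s$ now has a site and a candidate $x_s$. A final small perturbation makes the points distinct and removes ties, keeping all strict preferences. Let $\mu$ be uniform on the $M$ sites.

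All sites of the $g$th tree prefer the candidate of its root to $r_g$. By Proposition \ref{frame}(b), $r_g$ is therefore blocked. So no candidate of the frame can win.

Now fix a node $s$ of the $g$th tree, and let $N_l$ be the number of voters at the site of node $l$ of this tree. If $x_s$ wins, then
\begin{equation}\label{three}
\sum_{l\in J_s}N_l\ge h,\qquad \sum_{l\le s}N_l\ge h,\qquad \sum_{l\ge s}N_l\ge h .
\end{equation}
The first inequality holds because all sites not counted in it, including those of other trees, prefer $r_g$ to $x_s$. If $s$ has a right child $t$, then all sites not counted in the second sum prefer $x_t$ to $x_s$. If it has none, the second inequality follows from the first. The third is symmetric.

Let $j=\max\{0,h-N_s\}$. By (\ref{three}), at least $j$ voters are at nodes of $J_s\setminus\{s\}$, and at least $2j$ are at nodes of the tree other than $s$. So there are three disjoint sets of voters: $h-j$ at $s$, another $j$ in $J_s$, and another $j$ in the tree. By the union bound, $x_s$ wins with probability at most
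\[
\sum_{j=0}^{n-h}\frac{n!}{(h-j)!\,j!\,j!\,(n-h-j)!}\,
M^{-(h-j)}\Big(\frac{|J_s|}M\Big)^j\Big(\frac LM\Big)^j .
\]
This is the term of $s$ in (\ref{treebound}).
\end{proof}

To obtain exactly $m$ candidates, choose $1\le G\le m/4$ and put $M=m-2G+1$. Divide the $M$ nodes as evenly as possible among the trees, so that $L=\lceil M/G\rceil\le2M/G$. We have $m/M\le1+4G/m$ and
\[
P^*(m,n)\ge\binom nh m^{1-h}(1-1/m)^n\ge\binom nh m^{1-h}e^{-2n/m}.
\]
Hence the probability $P$ of a Condorcet winner in the resulting culture satisfies
\begin{equation}\label{ratio}
\frac{P}{P^*(m,n)}\le e^{6nG/m}\cdot\frac1M\sum_s\Psi\!\left(\frac{2|J_s|}{G}\right),
\qquad\text{where}\quad \frac{2|J_s|}G\le\frac{4m}{G^2}.
\end{equation}

\section{Condorcet Winner: Special Case $d=2$}

\begin{proof}[Proof of Theorem \ref{th1}]
Use paths in (\ref{ratio}). From the definition of $\Psi$,
\[
\Psi(\zeta)\le e^{n^2\zeta}\qquad\text{and}\qquad
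\Psi(\zeta)\le(1+\sqrt\zeta)^h(1+\sqrt\zeta)^{n-h}\le e^{n\sqrt\zeta}.
\]
Therefore
\[
\log\frac{P_2(m,n)}{P^*(m,n)}\le\frac{6nG}m+\min\Big\{\frac{4n^2m}{G^2},\ \frac{2n\sqrt m}{G}\Big\}.
\]
The choices $G=\lceil m^{2/3}\rceil$ and $G=\lceil m^{3/4}\rceil$ give the two bounds.
\end{proof}

For fixed $n$, the construction balances a loss of order $G/m$ from the blocked candidates against a loss of order $m/G^2$ from winners within the groups. We now show that every planar culture faces the same two losses.

\begin{proof}[Proof of Theorem \ref{th2}]
The upper bound follows from Theorem \ref{th1}. For the lower bound we use the notation and assumptions of Section 2. Let
\[
H=\{x\in I: e_x\ge1/m\},\qquad S=|H|+1\lesssim\eps m .
\]
Proposition \ref{budget}(d) gives $\sum_{x\in H}t_x^\kappa\le\eps m^{1-2\kappa}$. Using the Cauchy--Schwarz inequality when $\kappa=2$, we obtain for both parities of $n$
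\begin{equation}\label{tri}
\sum_{x\in H}t_x\lesssim\eps/m .
\end{equation}

Call a pair of voters $(v,o)$ \emph{good} if they support distinct regular candidates and every other cell that meets the segment $vo$ belongs to a member of $H$. By Proposition \ref{budget}(a) and (b), a random pair fails to be good with probability at most
\[
2\sum_{x\in I}p_x+\frac2m+\sum_{x\in R}e_x+\frac{|I|}m\lesssim\eps .
\]
So it is good with probability at least $1/2$.

For a good pair, walk from $v$ to $o$, and let $w(v,o)$ be the last point in the cell of $v$. This point also lies in a second cell. Let $\sigma(v,o)$ be the candidate of that cell, chosen by a fixed rule if there are several. It belongs to $H$ or is supported by $o$. So for a given $o$ it takes at most $S$ values.

Draw four independent voters $o,v_1,v_2,v_3$. Let $\mathcal E$ be the event that the three pairs $(v_i,o)$ are good, that they have the same value of $\sigma$, and that $v_1,v_2,v_3$ support distinct candidates. We bound its probability from both sides.

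Given $o$, let $a_\sigma$ be the probability that $(v,o)$ is good with the value $\sigma$. Regular cells have mass at most $2/m$, so
\[
\Pr(\mathcal E\mid o)\ge\sum_\sigma\Big(a_\sigma-\frac4m\Big)_+^3
\ge\frac1{S^2}\Big(\sum_\sigma a_\sigma-\frac{4S}m\Big)_+^3 .
\]
The mean of $\sum_\sigma a_\sigma$ is at least $1/2$, and $4S/m\le1/4$ because $\eps$ is small. Jensen's inequality gives
\begin{equation}\label{Elow}
\Pr(\mathcal E)\ge\frac1{64S^2}.
\end{equation}

Almost surely no three of the four voters are collinear. Let $z$ be their Radon point. This is the voter inside the triangle of the other three, if there is one, and otherwise the crossing point of the diagonals of their convex quadrilateral. It lies in the convex hull of any three of the voters. On $\mathcal E$ there are two cases.

\emph{Case 1: $z\in V_x$ for a candidate $x$ supported by one of the four voters.} Then $x$ is regular and has exactly one supporter among them. If three of them preferred some $y$ to $x$, so would $z$, which is impossible. Thus this case has probability at most $\sum_{x\in R}q_x$.

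\emph{Case 2: $z$ lies in none of these four cells.} Then $z$ is not a voter, and we may number the $v_i$ so that the diagonals are $v_1v_3$ and $v_2o$. The points $w_i=w(v_i,o)$ all lie in $V_\sigma$. Since $z$ is outside the cell of $v_2$, it lies between $w_2$ and $o$. The segment $w_1w_3$ joins the sides $v_1o$ and $v_3o$ of the triangle $v_1v_3o$, so it meets the segment $zo$ at a point $w\in V_\sigma$. Now $z$ lies between $w_2$ and $w$, and hence $z\in V_\sigma$.

It follows that $\sigma$ is not supported by $o$, so $\sigma\in H$. All three sides of the triangle $v_1v_3o$ meet $V_\sigma$, and none of its vertices supports $\sigma$. Allowing for the three choices of $v_2$, this case has probability at most $3\sum_{x\in H}t_x$.

By Proposition \ref{budget}(c) and (\ref{tri}), we conclude that $\Pr(\mathcal E)\lesssim\eps/m$. Comparing with (\ref{Elow}) gives $(\eps m)^{-2}\lesssim\eps/m$, that is, $\eps\gtrsim m^{-1/3}$.
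\end{proof}

\section{Condorcet Winner: Special Case $d\ge3$}

A third dimension lets us use balanced trees in place of paths. To show that further dimensions gain little more, we need an obstruction that holds for every $d$. The last step of its proof is the known restriction on cyclic profiles \cite{bl,greenberg}.

\begin{proposition}\label{nocycle}
Suppose that $d+2$ voters in $\R^d$ have strict rankings and support distinct candidates. Then, for some two of them, a candidate supported by neither is undominated.
\end{proposition}

\begin{proof}
Suppose not, and let voter $i$ support $x_i$. Take distinct $i,j,l$. Some candidate is preferred to $x_l$ by both $i$ and $j$. By transitivity it can be chosen undominated, so it is $x_i$ or $x_j$. Thus $j$ prefers $x_i$ to $x_l$, or $i$ prefers $x_j$ to $x_l$.

Within $\{i,j,l\}$, draw an arrow from each voter to the index of that voter's second choice among $x_i,x_j,x_l$. We have just shown that the three arrows cover all three pairs. Hence they form a directed cycle, and the three rankings of $x_i,x_j,x_l$ are cyclic shifts of one another.

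Number the voters so that voter $1$ has the ranking $x_1x_2\cdots x_{d+2}$. The triples containing $1$ show that, for $1<i<j<l$, voter $j$ prefers $x_l$ to $x_1$ and $x_1$ to $x_i$. So for all $i<j<l$, the three rankings are $x_ix_jx_l$, $x_jx_lx_i$ and $x_lx_ix_j$. Consequently, with indices modulo $d+2$, all voters except $i+1$ prefer $x_i$ to $x_{i+1}$.

By Radon's theorem, the $d+2$ voters split into two sets whose convex hulls share a point $z$. This point lies in the convex hull of any $d+1$ of the voters. So $z$ prefers $x_i$ to $x_{i+1}$ for every $i$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
For the upper bound it suffices to take $d=3$. In (\ref{ratio}), use $G=\lceil\sqrt{m\log m}\,\rceil$ and balanced search trees, whose depth is at most $\log_2(2m)$. Then
\[
\sum_s|J_s|=\sum_sk_s\le M\log_2(2m).
\]
For large $m$ all arguments of $\Psi$ are at most $1$, and $\Psi(\zeta)\le1+2^n\zeta$ on $[0,1]$. Hence
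\[
\frac{P_3(m,n)}{P^*(m,n)}\le e^{6nG/m}\Big(1+\frac{2^{n+1}\log_2(2m)}G\Big)
=1+O\Big(\sqrt{\frac{\log m}m}\Big).
\]

For the lower bound we return to the setting of Section 2. The voters who support regular candidates have mass at least $1/2$. Divide them into classes according to their favorite member $x$ of $I$. If $I$ is empty, use a single class and omit alternative (iii) below. There are at most $S=|I|+1\lesssim\eps m$ classes. Call a class \emph{large} if its mass is at least $1/(4S)$. The large classes have total mass at least $1/4$.

By Ramsey's theorem there is $K=K(d)$ such that every graph on $K$ vertices has a triangle or $d+2$ pairwise nonadjacent vertices. Draw $K$ independent voters from $\mu$ conditioned on a large class, of mass $a$ and with favorite $x$. At least one of the following occurs.
\begin{itemize}
\item[(i)] Two of the voters support the same candidate.
\item[(ii)] For some two of them, a regular candidate supported by neither is undominated.
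\item[(iii)] For some three of them, $x$ is undominated for each two.
\end{itemize}
Indeed, if (iii) fails, there are $d+2$ voters for no two of whom $x$ is undominated. Every other member of $I$ is dominated by $x$ for all these pairs. So Proposition \ref{nocycle} gives (i) or (ii).

The probability of (i) is at most $2K^2/(ma)\le8K^2S/m\le1/3$, since $\eps$ is small. Thus (ii) or (iii) has probability at least $1/3$.

Suppose that (iii) has probability at least $1/3$ for some large class. A union bound over the triples gives $t_x\gtrsim a^3$ and $e_x\gtrsim a^2$. Since $3\kappa+2(h-2\kappa)=n$, Proposition \ref{budget}(d) yields
\[
(\eps m)^{-n}\lesssim a^n\lesssim\eps m^{1-h}\le\eps m^{(1-n)/2}.
\]
Hence $\eps^{n+1}\gtrsim m^{-(n+1)/2}$.

Otherwise (ii) has probability at least $1/3$ for every large class. A union bound over the pairs and Proposition \ref{budget}(b) then give
\[
\eps\gtrsim\sum_{y\in R}e_y\gtrsim\sum_{\text{large classes}}a^2\ge\frac1{16S}\gtrsim\frac1{\eps m}.
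\]
In both cases $\eps\gtrsim m^{-1/2}$.
\end{proof}

\section{Conclusion}

For a fixed number of voters, the minimum probability of a Condorcet winner found in \cite{kr} is attained asymptotically by Euclidean cultures in the plane. For fixed $n\ge5$, restricting to the plane raises the minimum by a relative amount of order exactly $m^{-1/3}$, and restricting to a fixed dimension $d\ge3$ raises it by $m^{-1/2+o(1)}$. Our cultures use widely separated scales and are not meant to describe typical electorates. They show that a substantially better guarantee needs assumptions beyond the dimension.

The factor $\sqrt{\log m}$ in Theorem \ref{th3} remains open. So does the second order term for three voters in the plane, which Theorems \ref{th1} and \ref{th3} place between the orders $m^{-1/2}$ and $m^{-1/3}$. Our lower bounds do not cover four voters.

\end{document}
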